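\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}{\medskip\noindent{\bf Proof}\ \ }{\hfill$\Box$\par\medskip}
\newenvironment{restated}[1]{\medskip\par\noindent{\bfseries #1}\ \ \em}{\par}

\def\mcl#1{\mathcal{#1}}
\def\hil{\mcl{H}}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\dd{\mathrm{d}}
\def\bg{\mathbf{g}}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Rademacher Complexity Bound\\ for High-rank Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Koopman-based Rademacher complexity bound of Hashimoto, Sonoda, Ishikawa, and Ikeda.
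The original proof passes through a reproducing kernel Hilbert space (RKHS) on the parameter space, and the shortest existing argument combines the Cauchy--Schwarz and Jensen inequalities.
We show that, after a normalization, expanding one square is enough.
The proof needs no assumption on the span of the models, and it determines the cases of equality.
One change of variables then covers weight matrices of every shape and rank.
Three factors in the printed statements need a correction, which we justify by examples.
\end{abstract}

\section{Introduction}
Many generalization bounds for deep neural networks are small when the weight matrices have small norms or can be compressed~\citep{bartlett17,arora18}.
Koopman-based bounds address a different regime.
They contain the determinants of the weight matrices in the denominator, so large singular values need not make them large.
The first such bound was obtained in Sobolev spaces~\citep{hashimoto24}.
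\citet{hashimoto26} moved to $L^2$ spaces, which admit nonsmooth activation functions and bounded data spaces.
For a regularized $L$-layer network and $S$ samples, their bound on the Rademacher complexity has the form
\begin{align}
O\bigg(\frac{1}{\sqrt{S}}\prod_{l=1}^L\frac{G_l\Vert K_{\sigma_l}\Vert}{\det(W_l^*W_l)^{1/4}}\bigg).\label{eq:headline}
\end{align}
Here, $W_l$ is a weight matrix, $K_{\sigma_l}$ is the operator of composition with the activation function $\sigma_l$, and $G_l$ is the cost of restricting a function to the range of $W_l$.
Their main theorem (Theorem~11) is an abstract version of this bound for products of operators on a Hilbert space, and the bounds for concrete architectures are variants of it.

The original proof constructs an RKHS on the parameter space, identifies it with the closed span of the models, and runs the classical argument for kernel classes~\citep[Lemma~22]{bartlett02} in it.
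The identification requires the regularizers to lie in that span.
For invertible networks, this is verified by Schur's lemma, the double commutant theorem, and a layerwise approximation.
A shorter route is available.
In a study of physics-informed networks, \citet[Theorem~8]{hashimoto-iwata26} apply the Cauchy--Schwarz inequality directly in $L^2$, without an RKHS.
Taking their differential operator to be the identity and finishing, as usual, with Jensen's inequality gives the simplest existing proof that we know.

In this paper, we remove these two inequalities as well.
We rescale the models to vectors $u$ with $\Vert u\Vert\le 1$, and the randomly signed sum of the regularizers to a vector $z$ with $\E\Vert z\Vert^2=1$.
The main theorem then reads $\E[\sup_u\re\langle u,z\rangle]\le 1$, and its proof is
\begin{align}
\E\Big[\sup_u\re\langle u,z\rangle\Big]
=\E\bigg[\sup_u\frac{\Vert u\Vert^2+\Vert z\Vert^2-\Vert u-z\Vert^2}{2}\bigg]
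\le\frac{1+\E\Vert z\Vert^2}{2}=1.\label{eq:square}
\end{align}
The device is not new: it is the quadratic case of the convex duality argument that \citet{kakade08} used for linear predictors.
Our point is that this case, which needs no convex analysis, suffices for the Koopman-based bound with the optimal constant.

Our contributions are the following:
\begin{itemize}[nosep,leftmargin=*]
\item We prove the main theorem and the bound for invertible networks by \eqref{eq:square}, without the assumption on the span.
The same line describes all the cases of equality (Section~\ref{sec:bound}).
\item We obtain \eqref{eq:headline} and the bounds for non-injective and convolutional layers from one change of variables (Section~\ref{sec:nonconstant}).
We also correct three factors in the printed statements (Appendix~\ref{ap:examples}).
\end{itemize}

\paragraph{Notations and remarks}
We write [HSII] for \citet{hashimoto26} and follow the numbering of its arXiv version.
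Subsets of Euclidean spaces and maps between them are Borel, and weight matrices are real.
The Lebesgue measure on an affine subspace $V$ is $\mu_V$; it is the unit mass if $V$ is a point.
For a matrix $W$, $\mcl{R}(W)$ is its range and $J(W)$ is the product of its nonzero singular values.
Empty products equal $1$.
Complete proofs are given in Appendix~\ref{ap:proofs}, and they use no result from the cited papers.

\section{Preliminaries}
\subsection{Koopman operator}
For a map $\sigma:\tilde{\mcl{X}}\to\mcl{X}$ between subsets of Euclidean spaces, the Koopman operator $K_\sigma:L^2(\mcl{X})\to L^2(\tilde{\mcl{X}})$ is $K_\sigma h=h\circ\sigma$.
As in Assumption~1 of [HSII], the Koopman operators of the activation functions are assumed to be bounded.

\subsection{Rademacher complexity}
Fix points $x_1,\ldots,x_S$ in the data space, and let $\epsilon_1,\ldots,\epsilon_S$ be independent and uniform on $\{-1,1\}$.
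For a nonempty class $\mcl{F}$ of complex-valued functions, let
\begin{align*}
\hat{R}(\mcl{F})=\frac1S\,\E\bigg[\sup_{F\in\mcl{F}}\re\sum_{s=1}^S\epsilon_sF(x_s)\bigg].
\end{align*}
For real-valued classes, this is the usual empirical Rademacher complexity.
All our upper bounds also hold with the modulus in place of the real part (see Lemma~\ref{lem:square}).

\section{Problem Setting}
Let $\hil$ be a Hilbert space, and let $f(\theta)\in\hil$ be a model with a parameter $\theta$ in a nonempty set $\Theta$.
Fix $c>0$ and a regularizer $p_{c,x}\in\hil$ for each data point $x$.
Following [HSII], we study the regularized models
\begin{align*}
F_c(\theta,x)=\langle f(\theta),p_{c,x}\rangle,\qquad \mcl{F}_c=\{F_c(\theta,\cdot)\mid\theta\in\Theta\}.
\end{align*}
The standard choice is $\hil=L^2(\R^d)$ and $p_{c,x}(y)=(c/\pi)^{d/2}\mathrm{e}^{-c\Vert y-x\Vert^2}$, for which $F_c(\theta,x)$ is an average of $f(\theta)$ around $x$.
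We measure the size of the regularizers by
\begin{align*}
Q=\bigg(\frac1S\sum_{s=1}^S\Vert p_{c,x_s}\Vert^2\bigg)^{1/2}.
\end{align*}

The main theorem concerns the following deep model.
Let $\rho$ be a unitary representation of a group $G$ on $\hil$.
Fix bounded operators $A_1,\ldots,A_{L-1}$ on $\hil$ and a vector $v\in\hil$, and set
\begin{align}
f(\bg)=\rho(g_1)A_1\rho(g_2)\cdots A_{L-1}\rho(g_L)v,\qquad \bg=(g_1,\ldots,g_L)\in\Theta=G^L.\label{eq:model}
\end{align}

\section{Rademacher Complexity Bound}\label{sec:bound}
Undoing the normalization in \eqref{eq:square} gives the following classical estimate.

\begin{lemma}\label{lem:square}
If $\Vert f(\theta)\Vert\le M<\infty$ for all $\theta\in\Theta$, then $\hat{R}(\mcl{F}_c)\le MQ/\sqrt{S}$.
The same holds if $\hat{R}$ is defined with the modulus.
\end{lemma}

Since unitary operators preserve norms, the main theorem follows at once.

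\begin{theorem}[Main theorem]\label{thm:main}
For the model \eqref{eq:model} and arbitrary regularizers $p_{c,x}\in\hil$,
\begin{align*}
\hat{R}(\mcl{F}_c)\le\frac{\Vert A_1\Vert\cdots\Vert A_{L-1}\Vert\,\Vert v\Vert\,Q}{\sqrt{S}}.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:constant}
Theorem~11 of [HSII] has a constant $E(c)$ in place of $Q$, and it assumes that every $p_{c,x}$ lies in the closed span $\mcl{K}$ of the models.
Two conventions for $E(c)$ appear there.
Under $\Vert p_{c,x}\Vert\le E(c)$ (their Subsection~5.1), we have $Q\le E(c)$, so Theorem~\ref{thm:main} contains their statement.
Under $\Vert p_{c,x}\Vert^2\le E(c)$ (their Subsection~3.1), we have $Q\le E(c)^{1/2}$, which is at least as strong as their statement if $E(c)\ge1$.
If $E(c)<1$ under this second convention, the printed inequality can fail, and $E(c)^{1/2}$ is the best possible constant (Example~\ref{ex:sharp}).
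\end{remark}

\begin{remark}\label{rem:equality}
Let $MQ>0$.
The amount discarded in \eqref{eq:square} is exactly
$\frac12\E[\inf_u\{\Vert u-z\Vert^2+1-\Vert u\Vert^2\}]$.
If it vanishes, every value of $z$ is a limit of normalized models.
Conversely, if every value of $z$ is such a limit, then $\Vert z\Vert\le1$ and $\E\Vert z\Vert^2=1$ force $\Vert z\Vert=1$, and the amount vanishes.
This characterizes equality in Lemma~\ref{lem:square} and Theorem~\ref{thm:main}.
\end{remark}

\subsection{Invertible neural networks}
Let $\hil=L^2(\R^d)$, $v\in\hil$, and $\sigma_l:\R^d\to\R^d$.
For invertible matrices $W_l$ and vectors $b_l\in\R^d$, put $T_lx=W_l(x-b_l)$ and consider the network
\begin{align*}
f(\theta)=v\circ T_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ T_1,\qquad\theta=(W_l,b_l)_{l=1}^L.
\end{align*}
For $D>0$, let $\Theta$ consist of the parameters with $\vert\det W_l\vert^{-1/2}\le D$ for all $l$.

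\begin{theorem}\label{thm:invertible}
For this class of networks,
\begin{align*}
\hat{R}(\mcl{F}_c)\le\frac{Q\Vert v\Vert\prod_{l=1}^{L-1}\Vert K_{\sigma_l}\Vert}{\sqrt{S}}\sup_{\theta\in\Theta}\prod_{l=1}^L\vert\det W_l\vert^{-1/2}.
\end{align*}
\end{theorem}

With the constant read as in Remark~\ref{rem:constant}, this is Theorem~14 of [HSII], without its assumption that the operators $K_{\sigma_l}$ are invertible.

\paragraph{Advantage over existing proofs}
The existing arguments first bound $\langle u,z\rangle$ by $\Vert u\Vert\Vert z\Vert$.
This produces $\E\Vert z\Vert$, and a second inequality is needed to reach the computable quantity $\E\Vert z\Vert^2$.
Expanding the square produces $\E\Vert z\Vert^2$ directly.
The expansion is also the usual proof of the Cauchy--Schwarz inequality, so it does not hide a stronger tool: we perform once what the classical argument performs twice, in $\hil$ and on the probability space.
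Compared with [HSII], the kernel, the RKHS, the isomorphism, and the operator algebra theory all disappear as well.
Appendix~\ref{ap:comparison} lists the ingredients of each proof.

\section{Generalization to Non-constant Width Neural Networks}\label{sec:nonconstant}
\subsection{A bound for weight matrices of arbitrary rank}
The determinants come from a change of variables.
This idea and the restriction ratios below are due to \citet{hashimoto24,hashimoto26}.
We state the change of variables in a form that serves every type of layer.

\begin{lemma}\label{lem:layer}
Let $Tx=Wx+b$ with $W\in\R^{m\times n}$, and let $\mcl{Y}\subseteq\ker W$ and $\mcl{Z}\subseteq(\ker W)^\perp$.
For a function $h$ on $T\mcl{Z}$, with the convention $0\cdot\infty=0$,
\begin{align*}
\int_{\mcl{Y}+\mcl{Z}}\vert h(Tx)\vert^2\dd x=\frac{\mu_{\ker W}(\mcl{Y})}{J(W)}\int_{T\mcl{Z}}\vert h\vert^2\dd\mu_{b+\mcl{R}(W)}.
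\end{align*}
\end{lemma}

For $l=1,\ldots,L$, let $T_lx=W_lx+b_l$ with $W_l\in\R^{d_l\times d_{l-1}}$, and let $\Theta$ be any nonempty set of parameters $\theta=(W_l,b_l)_{l=1}^L$.
Choose sets $\mcl{X}_{l-1}\subseteq\R^{d_{l-1}}$, $\tilde{\mcl{X}}_l\subseteq\R^{d_l}$, $\mcl{Y}_{l-1}\subseteq\ker W_l$, and $\mcl{Z}_{l-1}\subseteq(\ker W_l)^\perp$ such that
\begin{align*}
\mcl{X}_{l-1}\subseteq\mcl{Y}_{l-1}+\mcl{Z}_{l-1},\qquad T_l\mcl{Z}_{l-1}\subseteq\tilde{\mcl{X}}_l.
\end{align*}
These sets may depend on $\theta$.
Let $\sigma_l:\tilde{\mcl{X}}_l\to\mcl{X}_l$ for $l<L$, and let $v$ be square integrable on $\tilde{\mcl{X}}_L$.
Define functions $f_l$ on $\tilde{\mcl{X}}_l$ and the network $f(\theta)$ on $\mcl{X}_0$ by
\begin{align*}
f_L=v,\qquad f_l=f_{l+1}\circ T_{l+1}\circ\sigma_l\quad(1\le l<L),\qquad f(\theta)=f_1\circ T_1.
\end{align*}
We regard these as pointwise defined functions, because the range of $T_l$ can be a null set.
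We extend $f(\theta)$ by zero outside $\mcl{X}_0$ and take the regularizers in $\hil=L^2(\R^{d_0})$, independently of $\theta$.
Finally, put
\begin{align*}
\kappa_l=\mu_{\ker W_l}(\mcl{Y}_{l-1}),\qquad
\alpha_l=\bigg(\frac{\int_{T_l\mcl{Z}_{l-1}}\vert f_l\vert^2\dd\mu_{b_l+\mcl{R}(W_l)}}{\int_{\tilde{\mcl{X}}_l}\vert f_l\vert^2\dd\mu_{\R^{d_l}}}\bigg)^{1/2},
\end{align*}
where $0/0=0$.
If $W_l$ is surjective, the two measures agree and $\alpha_l\le1$.

\begin{theorem}\label{thm:general}
Assume that all $\alpha_l$ and $\kappa_l$ are finite for each $\theta\in\Theta$. Then
\begin{align*}
\hat{R}(\mcl{F}_c)\le\sup_{\theta\in\Theta}\frac{Q\Vert v\Vert}{\sqrt{S}}\prod_{l=1}^{L-1}\Vert K_{\sigma_l}\Vert\prod_{l=1}^L\frac{\alpha_l\kappa_l^{1/2}}{J(W_l)^{1/2}}.
\end{align*}
\end{theorem}

\subsection{Neural network with injective weight matrices}
If the $W_l$ are injective, take $\mcl{Y}_{l-1}=\{0\}$ and $\mcl{Z}_{l-1}=\mcl{X}_{l-1}$.
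Then $\kappa_l=1$, $J(W_l)=\det(W_l^*W_l)^{1/2}$, and $\alpha_l$ is the ratio $\alpha(f_l)$ of [HSII].
If $\Vert p_{c,x}\Vert\le E(c)$, Theorem~\ref{thm:general} gives
\begin{align}
\hat{R}(\mcl{F}_c)\le\sup_{\theta\in\Theta}\frac{E(c)\Vert v\Vert\prod_{l=1}^{L-1}\Vert K_{\sigma_l}\Vert\prod_{l=1}^L\alpha_l}{\sqrt{S}\prod_{l=1}^L\det(W_l^*W_l)^{1/4}}.\label{eq:injective}
\end{align}
This is \eqref{eq:headline} with $G_l=\alpha_l$ and $\sigma_L$ the identity.

\begin{remark}
Unlike \eqref{eq:headline}, Theorem~15 of [HSII] omits the factor $\alpha_L$ of the last layer.
That statement follows from \eqref{eq:injective} when $\alpha_L\le1$, in particular when $d_L=d_{L-1}$.
In general, the factor cannot be omitted (Example~\ref{ex:last}).
In the Sobolev setting, \citet{hashimoto24} and \citet{mohammadigohari26} keep a restriction factor for all $L$ layers.
\end{remark}

\subsection{General neural network}
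For non-injective weights, [HSII] take $\mcl{X}_{l-1}=\mcl{Y}_{l-1}+\mcl{Z}_{l-1}$ to be a box aligned with $\ker W_l$, and they insert a cutoff at every layer.
The first cutoff is our extension by zero, and the others equal $1$ for inputs in $\mcl{X}_0$.
Hence Theorem~\ref{thm:general} applies to their model, and weighted Koopman operators are not needed.

\begin{remark}
Theorem~19 of [HSII] omits $\alpha_L$ and has $\kappa_l$ in place of $\kappa_l^{1/2}$.
Our bound is at least as strong whenever $\alpha_L^2\le\prod_l\kappa_l$.
The exponent $1/2$ is also what the computation in their appendix yields, and the statement with exponent $1$ can fail for small boxes (Example~\ref{ex:root}).
\end{remark}

\subsection{Convolutional neural network}
Let $C_l:x\mapsto\theta_l\ast x$ be an invertible convolution that maps $\mcl{X}_{l-1}$ into $\tilde{\mcl{X}}_l$, and let $\beta_l(\theta_l)=\det C_l$ be the product of its eigenvalues.
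Let $A_l:L^2(\mcl{X}_l)\to L^2(\tilde{\mcl{X}}_l)$ be a bounded operator that represents activation and pooling.
Consider $f(\theta)=K_{C_1}A_1\cdots A_{L-1}K_{C_L}v$ in $\hil=L^2(\mcl{X}_0)$, where $v\in L^2(\tilde{\mcl{X}}_L)$.

\begin{proposition}\label{prop:cnn}
For any nonempty set $\Theta$ of such parameters,
\begin{align*}
\hat{R}(\mcl{F}_c)\le\sup_{\theta\in\Theta}\frac{Q\Vert v\Vert\prod_{l=1}^{L-1}\Vert A_l\Vert}{\sqrt{S}\prod_{l=1}^L\vert\beta_l(\theta_l)\vert^{1/2}}.
\end{align*}
\end{proposition}

Proposition~21 of [HSII] has, in addition, the volumes of auxiliary boxes in the kernels of the pooling matrices as factors.
They are unnecessary, since $\Vert A_l\Vert$ already includes the pooling.
Our bound implies theirs when the product of these volumes is at least $1$; we do not claim their formula for smaller boxes.

\section{Conclusion and Limitation}
The main theorem of [HSII] follows from a bound on the norm of the model and the expansion of one square.
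The proof uses fewer assumptions than the original one and gives the optimal constant.
One change of variables extends it to networks of non-constant width.

The saving is substantial relative to the original proof, but small relative to the direct Cauchy--Schwarz argument, which is already short.
In addition, we inherit the scope of the original result.
The bounds concern the regularized models, and for Gaussian regularizers they diverge as $c\to\infty$.

\appendix
\section*{Appendix}

\section{Proofs}\label{ap:proofs}
The first two proofs together are the whole proof of the main theorem.
In the later statements, there is nothing to prove if the supremum on the right-hand side is infinite.

\begin{restated}{Lemma~\ref{lem:square}}
If $\Vert f(\theta)\Vert\le M<\infty$ for all $\theta$, then $\hat{R}(\mcl{F}_c)\le MQ/\sqrt{S}$, also when $\hat{R}$ is defined with the modulus.
\end{restated}
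\begin{proof}
If $MQ=0$, every $F_c(\theta,x_s)$ vanishes.
Otherwise, put $u_\theta=f(\theta)/M$ and $z=\sum_s\epsilon_sp_{c,x_s}/(Q\sqrt{S})$.
Then $\Vert u_\theta\Vert\le1$, and $\E\Vert z\Vert^2=1$ because $\E[\epsilon_s\epsilon_t]=\delta_{st}$.
Therefore
\begin{align*}
\frac{\sqrt{S}}{MQ}\hat{R}(\mcl{F}_c)
=\E\Big[\sup_\theta\re\langle u_\theta,z\rangle\Big]
=\E\bigg[\sup_\theta\frac{\Vert u_\theta\Vert^2+\Vert z\Vert^2-\Vert u_\theta-z\Vert^2}{2}\bigg]
\le\frac{1+\E\Vert z\Vert^2}{2}=1.
\end{align*}
For the modulus, apply this to the family of all $\zeta f(\theta)$ with $\vert\zeta\vert=1$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
The model \eqref{eq:model} satisfies $\hat{R}(\mcl{F}_c)\le\Vert A_1\Vert\cdots\Vert A_{L-1}\Vert\Vert v\Vert Q/\sqrt{S}$.
\end{restated}
\begin{proof}
Each $\rho(g_l)$ preserves norms, and each $A_l$ multiplies them by at most $\Vert A_l\Vert$.
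So Lemma~\ref{lem:square} applies with $M=\Vert A_1\Vert\cdots\Vert A_{L-1}\Vert\Vert v\Vert$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:invertible}}
Invertible networks satisfy
$\hat{R}(\mcl{F}_c)\le QS^{-1/2}\Vert v\Vert\prod_{l<L}\Vert K_{\sigma_l}\Vert\sup_\theta\prod_{l\le L}\vert\det W_l\vert^{-1/2}$.
\end{restated}
\begin{proof}
The substitution $y=T_lx$ gives $\Vert h\circ T_l\Vert=\vert\det W_l\vert^{-1/2}\Vert h\Vert$ for $h\in L^2(\R^d)$.
Hence $\Vert f(\theta)\Vert\le\Vert v\Vert\prod_{l<L}\Vert K_{\sigma_l}\Vert\prod_{l\le L}\vert\det W_l\vert^{-1/2}$, and Lemma~\ref{lem:square} applies.
\end{proof}

\begin{restated}{Lemma~\ref{lem:layer}}
We have
$\int_{\mcl{Y}+\mcl{Z}}\vert h(Tx)\vert^2\dd x=\mu_{\ker W}(\mcl{Y})J(W)^{-1}\int_{T\mcl{Z}}\vert h\vert^2\dd\mu_{b+\mcl{R}(W)}$.
\end{restated}
\begin{proof}
The integrand on the left is constant along $\ker W$.
By Tonelli's theorem, the left-hand side equals $\mu_{\ker W}(\mcl{Y})\int_{\mcl{Z}}\vert h\circ T\vert^2\dd\mu_{(\ker W)^\perp}$.
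In orthonormal bases of singular vectors, the bijection $W:(\ker W)^\perp\to\mcl{R}(W)$ is diagonal with determinant $J(W)$.
Substituting $y=Tx$ in the last integral gives the formula.
\end{proof}

\begin{restated}{Theorem~\ref{thm:general}}
With $\lambda_l=\alpha_l(\kappa_l/J(W_l))^{1/2}$, we have
$\hat{R}(\mcl{F}_c)\le\sup_\theta QS^{-1/2}\Vert v\Vert\prod_{l<L}\Vert K_{\sigma_l}\Vert\prod_{l\le L}\lambda_l$.
\end{restated}
\begin{proof}
If $f_l$ is square integrable, then Lemma~\ref{lem:layer}, the inclusion $\mcl{X}_{l-1}\subseteq\mcl{Y}_{l-1}+\mcl{Z}_{l-1}$, and the definition of $\alpha_l$ give
\begin{align*}
\Vert f_l\circ T_l\Vert_{L^2(\mcl{X}_{l-1})}\le\lambda_l\Vert f_l\Vert_{L^2(\tilde{\mcl{X}}_l)}.
\end{align*}
For $l\ge2$, it follows that $\Vert f_{l-1}\Vert\le\Vert K_{\sigma_{l-1}}\Vert\lambda_l\Vert f_l\Vert<\infty$.
For $l=1$, the left-hand side is $\Vert f(\theta)\Vert$.
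Starting from $f_L=v$, we obtain $\Vert f(\theta)\Vert\le\Vert v\Vert\prod_{l<L}\Vert K_{\sigma_l}\Vert\prod_{l\le L}\lambda_l$, and Lemma~\ref{lem:square} applies.
\end{proof}

\begin{restated}{Proposition~\ref{prop:cnn}}
Convolutional networks satisfy
$\hat{R}(\mcl{F}_c)\le\sup_\theta QS^{-1/2}\Vert v\Vert\prod_{l<L}\Vert A_l\Vert\prod_{l\le L}\vert\beta_l(\theta_l)\vert^{-1/2}$.
\end{restated}
\begin{proof}
Lemma~\ref{lem:layer} with $T=C_l$, $\mcl{Y}=\{0\}$, and $\mcl{Z}=\mcl{X}_{l-1}$ gives $\Vert K_{C_l}\Vert\le\vert\beta_l(\theta_l)\vert^{-1/2}$.
Multiply the operator norms and apply Lemma~\ref{lem:square}.
\end{proof}

\section{Sharpness and necessity of the corrections}\label{ap:examples}
In each example, the regularized models are real-valued and the assumption $p_{c,x}\in\mcl{K}$ of [HSII] holds.

\begin{example}[The constant in the main theorem]\label{ex:sharp}
Let $G=\{-1,1\}^S$ act on $\hil=\mathbb{C}^S$ by changing the signs of the coordinates.
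Take $A_l=I$ and $v=(1,\ldots,1)/\sqrt{S}$, so that $\mcl{K}=\hil$.
Let the data space consist of $S$ points $x_1,\ldots,x_S$, and let $p_{c,x_s}=te_s$, where $t>0$ and $e_s$ is the $s$th coordinate vector.
The values $(F_c(\bg,x_s))_s$ run through all vectors with entries $\pm t/\sqrt{S}$.
Thus $\hat{R}(\mcl{F}_c)=t/\sqrt{S}$, and Theorem~\ref{thm:main} is an equality for every $S$ and $L$.
For $t<1$, the convention $\Vert p_{c,x}\Vert^2\le E(c)$ allows $E(c)=t^2$, and the bound $E(c)/\sqrt{S}$ fails.
\end{example}

In the next two examples, there are no biases, $L=S=1$, $E(c)=1$, and the weight matrix is subject to $J(W)\ge1$, which is the constraint of [HSII] with $D=1$.
Since $S=1$, we have $\hat{R}(\mcl{F}_c)=(\sup_WF_c(W,x_1)-\inf_WF_c(W,x_1))/2$.
Let $0<\delta<1/8$.

\begin{example}[The last restriction factor]\label{ex:last}
Let $\mcl{X}_0=[0,1]$, $\tilde{\mcl{X}}_1=\R^2$, and $p_{c,x}=1$ on $\mcl{X}_0$.
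Let $v$ be the indicator of $[-1,1]\times[0-\delta/2,\delta/2]$, so that $\Vert v\Vert=(2\delta)^{1/2}$.
For $W=(t,0)^\top$ with $t\ge1$, the network is the indicator of $[0,1/t]$, which is $p_{c,x}$ when $t=1$.
Hence $F_c(W,x_1)=1/t$ and $\hat{R}(\mcl{F}_c)\ge1/2$.
Without $\alpha_L$, the right-hand side of \eqref{eq:injective} would be $(2\delta)^{1/2}<1/2$.
\end{example}

\begin{example}[The exponent of the kernel volume]\label{ex:root}
Let $W\in\R^{1\times2}$ and $\tilde{\mcl{X}}_1=\R$, and let $\mcl{X}_0$ be the centered square of side $2\delta$ aligned with $\ker W$.
Let $v$ be the indicator of $[-\delta,\delta]$, and let $p_{c,x}$ be the indicator of $[-\delta,\delta]^2$ divided by $2\delta$.
For $W=(t,0)$ with $t\ge1$, we have $F_c(W,x_1)=2\delta/t$, and the network is $2\delta p_{c,x}$ when $t=1$.
Hence $\hat{R}(\mcl{F}_c)\ge\delta$.
On the other hand, $\Vert v\Vert=(2\delta)^{1/2}$ and $\kappa_1\le2\delta$ for every $W$.
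The bound printed in Theorem~19 of [HSII] is therefore at most $(2\delta)^{3/2}<\delta$.
\end{example}

\section{Comparison of the proof to existing proofs}\label{ap:comparison}
All three proofs bound the norm of the model by a product of operator norms and compute the second moment of a randomly signed sum.
Table~\ref{tab:comparison} lists what each of them uses in addition for the main theorem and the invertible case.
The middle column is the classical argument run directly in $\hil$, the route taken by \citet{hashimoto-iwata26}.

\begin{table}[ht]
\centering
\caption{Additional ingredients of the proofs.}\label{tab:comparison}
\medskip
\begin{tabular}{l|c|c|c}
\hline
Ingredient & [HSII] & Direct argument & This paper\\
\hline
RKHS on the parameter space & yes & no & no\\
Isomorphism with the span $\mcl{K}$ & yes & no & no\\
Schur's lemma, double commutant, density & invertible case & no & no\\
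Cauchy--Schwarz inequality & yes & yes & no\\
Jensen's inequality & yes & yes & no\\
Expansion of $\Vert u-z\Vert^2$ & implicit & implicit & yes\\
\hline
\end{tabular}
\end{table}

\end{document}
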